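# Sparse Recovery Over Continuous Dictionaries – Where to Discretize

Claude

*Autonomous unpublished manuscript*

***Abstract*—Atomic norm minimization over a continuously parameterized dictionary is often solved on a grid that is fixed before the data arrive. We determine the best worst-case rate at which such grids can converge. For continuously differentiable atoms, $n$ real measurements and any compact parameter set in $\mathbb R^d$, a greedy grid of $m$ points approximates the optimal values of Basis Pursuit and the LASSO, for all data at once, with error $O(m^{-1/\nu})$, where $\nu=\sum_{l=1}^{n-1}2^{-\lceil l/d\rceil}$. The LASSO dual solutions converge at the square root of this rate. For twice continuously differentiable atoms, the same grid achieves $\nu=\min\{d,n-1\}/2$ with no condition on the boundary. We prove the complex analogues and show that both exponents are optimal.**

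## I. Introduction

Signals in spectral estimation, radar and microscopy are short sums of atoms indexed by a continuous parameter, such as a frequency, a delay or a position. Minimizing the atomic norm is a convex way to recover them, but the resulting program is infinite dimensional. A common remedy is to keep $m$ parameter values and solve an $\ell_1$ problem. The same grid can then be reused for every new data vector.

Tang, Bhaskar and Recht [1] justified this practice. For continuously differentiable atoms, they proved convergence of the discretized problems as the Hausdorff distance $\rho$ between the grid and the parameter set tends to zero. For twice continuously differentiable atoms, they deduced from a theorem of Still [2] that the LASSO value and dual solution converge at rate $O(\rho^{1/2})$. Their rate becomes $O(\rho)$ if the boundary is piecewise smooth and its pieces of every dimension are gridded.

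The value estimates are known to hold in the stronger forms $O(\rho)$ and $O(\rho^2)$, the first of which needs only Lipschitz atoms; see [2], [3] and [4, Lemma 3.5]. Second-order bounds for convex hulls of smooth images of sets with smooth boundary appear in [5]. Under non-degeneracy conditions, the support on thin grids is described in [6], and grids refined using the data converge linearly [4], [7]. Such grids must be rebuilt for each data vector, and we do not consider them.

With a $d$-dimensional parameter, these results guarantee a value error of $O(m^{-1/d})$ in general, and $O(m^{-2/d})$ if both the atoms and the boundary are smooth. Polytope approximation [8], [9] gives another general bound, $O(m^{-2/(n-1)})$ for $n$ real measurements. To our knowledge, the best general rate is therefore $m^{-1/\nu}$ with $\nu=\min\{d,(n-1)/2\}$. We show that the true exponent under the standing assumptions of [1] is strictly smaller whenever $n>d+1$, and we find it exactly. We also obtain the accelerated rate on every compact parameter set.

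Section II sets up the problems. Section III states and proves the upper and lower bounds. Section IV gives examples, and Section V concludes.

## II. Signal Model and Problem Setup

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We write $\langle x,y\rangle=y^*x$, denote its real part by $\langle x,y\rangle_{\mathbb R}$, and use $\|\cdot\|$ for the Euclidean norm. The signal is a combination of atoms $a(\omega)\in\mathbb F^p$ with $\omega\in\Omega\subset\mathbb R^d$. It is observed through a matrix $\Phi\in\mathbb F^{n\times p}$, possibly with noise, giving data $y\in\mathbb F^n$. We assume $n\ge2$, since one grid point suffices when $n=1$.

Put $b(\omega)=\Phi a(\omega)$ and $B\mu=\int_\Omega b\,d\mu$. In terms of measures on $\Omega$, Basis Pursuit and the LASSO are

$$\underset{\mu}{\text{minimize}}\ \|\mu\|_{\rm TV}\quad\text{subject to}\quad B\mu=y, \tag{1}$$

$$\underset{\mu}{\text{minimize}}\ \tfrac12\|y-B\mu\|^2+\tau\|\mu\|_{\rm TV}. \tag{2}$$

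Both duals are semi-infinite programs of the form

$$\underset{z\in\mathbb F^n}{\text{maximize}}\ f(z)\quad\text{subject to}\quad|\langle z,b(\omega)\rangle|\le1\ \ \forall\omega\in\Omega. \tag{3}$$

Here $f(z)=\langle z,y\rangle_{\mathbb R}$ for (1), and $f(z)=\tau\langle z,y\rangle_{\mathbb R}-\frac{\tau^2}2\|z\|^2$ for (2). In statements that cover both problems, we set $\tau=1$ for Basis Pursuit.

## III. Convergence Results for Greedy Discretization

We use the first two assumptions of [1].

**A1:** $\Omega$ is compact, and $a$ is continuously differentiable on a neighborhood of $\Omega$.

**A2:** The vectors $b(\omega)$, $\omega\in\Omega$, span $\mathbb F^n$.

After multiplication by a cutoff, $b$ is defined on $\mathbb R^d$. Let $M$ bound the norms of $b$ and its derivative, and also of its second derivative when that is assumed. Define

$$h(z)=\max_{\omega\in\Omega}|\langle z,b(\omega)\rangle|,\qquad \sigma=\min_{\|z\|=1}h(z)>0.$$

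The letters $c,C$ denote positive constants that depend only on $n,d,M,\sigma$ and $\operatorname{diam}\Omega$. Strong duality holds for (1) and (2), and the optima are attained [1, Proposition 1], [3]. We write $v(\Omega)$ for the optimal value, and $\hat\mu,\hat z$ for solutions.

### A. Discretization

Replacing $\Omega$ in (1)–(3) by a finite subset $\Omega_m$ gives the discretized problems of [1], with value $v(\Omega_m)$ and solutions $\hat\mu_m,\hat z_m$. In place of the Hausdorff distance in parameter space, we measure a grid by

$$\epsilon_m=\max_{\|z\|=1}\big(h(z)-h_m(z)\big),\qquad h_m(z)=\max_{\omega\in\Omega_m}|\langle z,b(\omega)\rangle|. \tag{4}$$

The *greedy grids* start from $\Omega_0=\emptyset$ and $h_0=0$. Step $m$ chooses a unit vector $w_m$ attaining $\epsilon_{m-1}$, and adds to the grid a point $\omega_m$ attaining $h(w_m)$. Ties are broken arbitrarily, and the process stops if the error is zero. The construction involves neither $y$ nor $\tau$. It is a classical rule in polytope approximation, studied by Kamenev [10].

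Write $b_m=b(\omega_m)$, and choose the phase of $w_m$ so that $\langle w_m,b_m\rangle=h(w_m)$. Then

$$\langle w_j,b_j-b_i\rangle_{\mathbb R}\ge\epsilon_{j-1},\qquad\langle w_i,b_i-b_j\rangle_{\mathbb R}\ge0\qquad(i<j). \tag{5}$$

### B. Convergence of the Duals

The quantity (4) controls the dual error on any grid. The argument is a standard comparison of norms, used for line spectra in [11].

*Proposition 1:* If $\epsilon_m\le\sigma/2$, then

$$0\le v(\Omega_m)-v(\Omega)\le2\sigma^{-2}\tau\|y\|\epsilon_m.$$

For the LASSO, also $\|\hat z_m-\hat z\|^2\le4\sigma^{-2}\tau^{-1}\|y\|\epsilon_m$.

*Proof:* The first inequality holds because discretization removes constraints. Put $\delta=\epsilon_m/\sigma$. Then $h_m\ge(1-\delta)h$, so $(1-\delta)\hat z_m$ is feasible for (3). Since $f$ is concave and $f(0)=0$, we get $v(\Omega)\ge(1-\delta)v(\Omega_m)$. The gap is thus at most $2\delta v(\Omega)$, and $v(\Omega)\le\tau\|y\|/\sigma$.

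For the LASSO, $\hat z$ is feasible on the grid. Strong concavity gives $\frac{\tau^2}2\|\hat z_m-\hat z\|^2\le v(\Omega_m)-v(\Omega)$. ∎

### C. Convergence of the Primals

A Bregman distance estimate in the manner of [12] transfers these bounds to the measures.

*Corollary 1:* If $\epsilon_m\le\sigma/2$, then

$$\int_\Omega\big(1-|\langle\hat z,b(\omega)\rangle|\big)\,d|\hat\mu_m|(\omega)\le2\sigma^{-2}\|y\|\epsilon_m.$$

For the LASSO, also $\|B\hat\mu_m-B\hat\mu\|=\tau\|\hat z_m-\hat z\|$.

*Proof:* The objective of (2) at $\mu$, minus $f(z)$, equals

$$\tfrac12\|y-B\mu-\tau z\|^2+\tau\big(\|\mu\|_{\rm TV}-\langle z,B\mu\rangle_{\mathbb R}\big). \tag{6}$$

For feasible $\mu$ in (1), the same holds without the first term. Taking $(\mu,z)=(\hat\mu_m,\hat z)$ and using Proposition 1 proves the first claim. At an optimal pair both terms of (6) vanish, so $B\hat\mu=y-\tau\hat z$ and $B\hat\mu_m=y-\tau\hat z_m$. ∎

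Adding points never increases (4). One may therefore adjoin an $m$-point net to the greedy grid, so that the qualitative convergence theorems of [1] apply as well.

### D. Rate of Convergence

Let $q=n-1$ if $\mathbb F=\mathbb R$, and $q=2n-2$ if $\mathbb F=\mathbb C$. Define

$$\nu_1=\sum_{l=1}^q2^{-\lceil l/d\rceil},\qquad\nu_2=\frac{\min\{d,q\}}2.$$

We always have $\nu_1<d$, and $\nu_1<q/2$ whenever $q>d$.

*Theorem 1:* Assume A1 and A2, and let $\nu=\nu_1$. If $a$ is twice continuously differentiable near $\Omega$, one may take $\nu=\nu_2$. The greedy grids satisfy

$$\epsilon_m\le Cm^{-1/\nu}.$$

Consequently, for all $m\ge C$, all $y$ and all $\tau>0$,

$$0\le v(\Omega_m)-v(\Omega)\le C\tau\|y\|\,m^{-1/\nu} \tag{7}$$

for both problems, and the LASSO dual solutions satisfy

$$\|\hat z_m-\hat z\|\le C\sqrt{\|y\|/\tau}\;m^{-1/(2\nu)}. \tag{8}$$

The proof counts greedy steps by volume. Tracking a volume that grows at each step goes back to [10], pairing a cap with its polar to [13], and adding a point to its slope to Minty [14] and Dudley [8]. The new ingredient is to localize the count at several scales and to show that every step uses substantial volume at one of them.

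For fixed $\epsilon\in(0,1)$ and $s,t>0$, put

$$\psi_t(s)=\min\big\{1,\max\{s,\epsilon/(ts)\}\big\}.$$

By John's theorem, every convex body $S\subset\mathbb R^k$ satisfies $u_0+E\subset S\subset u_0+kE$ for some point $u_0$ and centered ellipsoid $E$. We fix such an $E$ and call its semi-axes the semi-axes of $S$.

*Lemma 1:* Let $g_1\le\dots\le g_{N+1}\le g_1+A\epsilon$ be continuous convex functions on $Q=[-1,1]^k$. For each $i\le N$, let $\ell_i$ be an affine function with gradient $x_i$ such that $\ell_i\le g_{i+1}$ on $Q$, and $\ell_i(u_i)\ge g_i(u_i)+\epsilon$ for some $u_i\in Q$. Let $s_{i1},\dots,s_{ik}$ be the semi-axes of the convex body

$$S_i=\{u\in Q:\ell_i(u)\ge g_i(u)\}.$$

Then, for every ball $D$ of radius $t$,

$$\sum_{i:\,x_i\in D}\ \prod_{l=1}^k\psi_t(s_{il})\le C_kA,$$

where $C_k$ depends only on $k$.

*Proof:* For $\zeta\in\mathbb R^k$ define

$$\Lambda_i(\zeta)=\min_{u\in Q}\Big(g_i(u)+\frac t2\|u\|^2-\langle\zeta,u\rangle\Big).$$

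This is nondecreasing in $i$, and $\Lambda_{N+1}\le\Lambda_1+A\epsilon$. Let $E_i$ be the ellipsoid of $S_i$, let $E_i^\circ$ be its polar, and put $S_i'=(u_i+S_i)/2$. By concavity, $\ell_i-g_i\ge\epsilon/2$ on $S_i'$. We claim that

$$\Lambda_{i+1}-\Lambda_i\ge\epsilon/4\quad\text{on}\quad P_i:=x_i+\frac{\epsilon}{8k}E_i^\circ+tS_i'. \tag{9}$$

Write $\zeta=x_i+\xi+t\bar u$, with $\xi\in\frac\epsilon{8k}E_i^\circ$ and $\bar u\in S_i'$. Since $S_i-S_i\subset2kE_i$, we have $|\langle\xi,u-\bar u\rangle|\le\epsilon/4$ for $u\in S_i$. Up to the same additive constant, $\Lambda_i(\zeta)$ and $\Lambda_{i+1}(\zeta)$ are the minima over $Q$ of

$$g(u)-\ell_i(u)-\langle\xi,u-\bar u\rangle+\frac t2\|u-\bar u\|^2 \tag{10}$$

for $g=g_i$ and $g=g_{i+1}$. For $g=g_i$, the value at $\bar u$ is at most $-\epsilon/2$.

For $g=g_{i+1}$, expression (10) is at least $-\epsilon/4$ on $S_i$. If $u\in Q\setminus S_i$, write $u-\bar u=\theta(u'-\bar u)$, where $\theta>1$ and $g_i(u')=\ell_i(u')$. Convexity gives $g_i(u)-\ell_i(u)\ge(\theta-1)\epsilon/2$. Hence (10) is at least $(\theta-1)\epsilon/2-\theta\epsilon/4\ge-\epsilon/4$. This proves (9). It follows that no point lies in more than $4A$ of the sets $P_i$.

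Let $E_i'$ be the centered ellipsoid with the same axis directions as $E_i$ and with semi-axes $\min\{t,\epsilon/(8ks_{il})\}$. The set $x_i+E_i'+tS_i'$ lies in $P_i$. If $x_i\in D$, it also lies in the ball concentric with $D$ of radius $(2+\sqrt k)t$. It contains a translate of $E_i'+\frac t2E_i$, and therefore a cross-polytope with half-diagonals $t\psi_t(s_{il})/(8k)$. Summing the volumes of these cross-polytopes proves the lemma. ∎

The scales we use are

$$t_j=\epsilon^{1-2^{-j}},\qquad j=0,1,2,\dots \tag{11}$$

*Lemma 2:* Let $J\ge1$, $\lambda_0=2^{1-J}$, and $\lambda_j=2^{j-J}$ for $1\le j<J$. These weights sum to one, and for every $s>0$,

$$\prod_{j=0}^{J-1}\psi_{t_j}(s)^{\lambda_j}\ge\epsilon^{2^{-J}}.$$

*Proof:* Summing a geometric series gives $\sum_j\lambda_j=1$, and $\sum_{j<i}\lambda_j=\lambda_i$ for $1\le i<J$. Write $s=\epsilon^\beta$. Then $\psi_{t_j}(s)=\epsilon^{\phi_j}$, where $\phi_j=\max\{0,\min\{\beta,2^{-j}-\beta\}\}$. We must show $\sum_j\lambda_j\phi_j\le2^{-J}$.

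If $\beta\le2^{-J}$, every $\phi_j$ is at most $2^{-J}$. If $\beta\ge1/2$, only $\phi_0$ can be nonzero, and $\lambda_0\phi_0\le2^{-J}$. Otherwise $2^{-i-1}\le\beta\le2^{-i}$ for some $1\le i<J$. In that case $\phi_j=0$ for $j>i$, so the sum is at most $\lambda_i\beta+\lambda_i(2^{-i}-\beta)=2^{-J}$. ∎

*Proof of Theorem 1:* Let $\mathcal N(\epsilon)$ count the steps $m$ with $\epsilon_{m-1}>\epsilon$. If $\epsilon_m>0$, then $m\le\mathcal N(\epsilon_m/2)$. By Proposition 1, it is therefore enough to prove $\mathcal N(\epsilon)\le C\epsilon^{-\nu}$ for $0<\epsilon\le M$.

*Step 1: the exponent $d/2$.* Suppose that $a$ is twice continuously differentiable. Let $\gamma_m\in\mathbb R^d$ be the gradient of $\langle w_m,b(\cdot)\rangle_{\mathbb R}$ at $\omega_m$. Take $i<j\le\mathcal N(\epsilon)$ and put $\Delta=\omega_j-\omega_i$. Applying Taylor's theorem to the two inequalities in (5) and adding gives

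$$\langle\gamma_j-\gamma_i+M\Delta,\Delta\rangle\ge\epsilon.$$

Since $\|X+Y\|^2\ge4\langle X,Y\rangle$, we obtain $\|\gamma_j-\gamma_i+2M\Delta\|^2\ge4M\epsilon$. The points $\gamma_m+2M\omega_m$ are thus $2\sqrt{M\epsilon}$-separated in a subset of $\mathbb R^d$ of bounded diameter. Hence $\mathcal N(\epsilon)\le C\epsilon^{-d/2}$.

*Step 2: reduction to one error level.* From now on we use only A1 and A2. For fixed $J\ge1$ we prove the bound with exponent

$$\nu(J)=d\big(1-(J+1)2^{-J}\big)+q2^{-J}. \tag{12}$$

This suffices, because $\nu(1)=q/2$ and $\nu(\lceil q/d\rceil)=\nu_1$.

Put $\epsilon_*=\min\{1,\sigma\}/2$. By (5), the atoms chosen while the error exceeds $\epsilon_*$ are $\epsilon_*$-separated, so $\mathcal N(\epsilon_*)\le C$. Fix $\epsilon\le\epsilon_*$ and let

$$I=\{m:\epsilon<\epsilon_{m-1}\le2\epsilon\}.$$

We show $|I|\le C\epsilon^{-\nu(J)}$. Summing over dyadic values of $\epsilon$ then finishes the proof.

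*Step 3: setting up Lemma 1.* To each $m\in I$ we attach $L$ triples $(\ell,g,w)$, each consisting of a real-linear functional, a convex function and a unit vector.

In the real case, $L=1$ and the triple is $(\langle\cdot,b_m\rangle,h_{m-1},w_m)$.

In the complex case, let $L=\lfloor\sqrt{2\sigma/\epsilon}\rfloor\ge2$, so that $\sigma(1-\cos(\pi/L))\ge2\sigma/L^2\ge\epsilon$. For $0\le l<2L$, put $\ell_{m,l}=\langle\cdot,e^{\mathrm il\pi/L}b_m\rangle_{\mathbb R}$. For each even $l$, take the triple

$$\Big(\ell_{m,l},\ \ \max\Big\{h_{m-1},\max_{l'\text{ odd or }l'<l}\ell_{m,l'}\Big\},\ \ e^{\mathrm il\pi/L}w_m\Big).$$

Order the triples by $m$ and then by $l$. In both cases the functions $g$ are nondecreasing in this order and satisfy $h-2\epsilon\|\cdot\|\le g\le h$. Each $\ell$ lies below $h$ and below every later $g$.

Moreover, $\ell(w)\ge g(w)+\epsilon$. Indeed, $\ell(w)=h(w_m)$ exceeds $h_{m-1}(w)$ by $\epsilon_{m-1}$. In the complex case, the other phases contribute at most $h(w_m)\cos(\pi/L)\le h(w_m)-\epsilon$.

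Identify $\mathbb F^n$ with $\mathbb R^{k+1}$, so that $k=q$ in the real case and $k=q+1$ in the complex case. Assign each triple to a facet of the cube $[-1,1]^{k+1}$ that contains $w/\|w\|_\infty$. Fix a facet, identify it with $Q$, and let $N$ be the number of its triples. By homogeneity, their restrictions to $Q$ satisfy the hypotheses of Lemma 1, with $g_{N+1}=h$ and $A=2\sqrt{k+1}$.

The gradients $x_i$ lie in a coordinate projection of $L$ rotated copies of $b(\Omega)$. Since $b$ is Lipschitz, they can be covered by $CLt^{-d}$ balls of radius $t$, for every $t\le1$. They can also be covered by $C$ unit balls.

*Step 4: counting.* Let $V_{ij}$ be the product of $\psi_{t_j}(s)$ over the $q$ largest semi-axes $s$ of $S_i$. We claim that

$$\sum_{i=1}^NV_{ij}\le CL\,t_j^{-d},\qquad0\le j<J. \tag{13}$$

In the real case this follows from Lemma 1 and the covering bound.

In the complex case we must account for the smallest semi-axis $s_*$. For the triple indexed by $(m,l)$, put $\alpha(z)=\langle z,e^{\mathrm il\pi/L}b_m\rangle$. On $S_i$, the functional $\ell_{m,l}$ dominates both neighboring odd phases. Hence

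$$|\operatorname{Im}\alpha|\le\tan\big(\pi/(2L)\big)|\alpha|\le C\sqrt\epsilon\quad\text{on }S_i.$$

The functional $\operatorname{Im}\alpha$ has norm $\|b_m\|\ge\sigma$ and vanishes at the point $w/\|w\|_\infty$ of the facet. Its gradient along the facet therefore has norm at least $\sigma/\sqrt{k+1}$. So $S_i$ lies in a slab of width $C\sqrt\epsilon$, and $s_*\le C\sqrt\epsilon$.

For $j\ge1$ we have $t_j\le\sqrt\epsilon$, so $\psi_{t_j}(s_*)\ge c$ and (13) follows as before. For $j=0$, use $\psi_1(s_*)\ge\sqrt\epsilon\ge c/L$ and the cover by $C$ unit balls. This proves (13).

Lemma 2, Hölder's inequality and (13) now give

$$N\epsilon^{q2^{-J}}\le\sum_i\prod_jV_{ij}^{\lambda_j}\le\prod_j\Big(\sum_iV_{ij}\Big)^{\lambda_j}\le CL\prod_jt_j^{-d\lambda_j}.$$

Since $\sum_j\lambda_j(1-2^{-j})=1-(J+1)2^{-J}$, this says $N\le CL\epsilon^{-\nu(J)}$. There are $2(k+1)$ facets and $L|I|$ triples in total, so $|I|\le C\epsilon^{-\nu(J)}$. ∎

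Steps 2–4 use differentiability only to cover $b(\Omega)$ by $O(t^{-d})$ balls of radius $t$. The exponent (12) therefore also holds for Lipschitz or Hölder atoms and for fractal parameter sets, with $d$ replaced by any valid covering exponent.

### E. Optimality of the Rate

No choice of grid improves the exponents in (7) and (8), even with full knowledge of the dictionary.

*Theorem 2:* Let $r\in\{1,2\}$. There are constants $c,C$, depending only on $n$ and $d$, with the following property. For every $m\ge1$ there is a smooth dictionary with $\Phi=I$, $\operatorname{diam}\Omega\le C$, $\sigma\ge c$, and derivatives of orders $0,\dots,r$ bounded by $C$, such that every grid $\Omega_m$ of at most $m$ points satisfies:

1) For Basis Pursuit, and for the LASSO with any $\tau\in(0,1]$, some $y$ with $\|y\|\le C$ has
$$v(\Omega_m)-v(\Omega)\ge c\,\tau\, m^{-1/\nu_r}.$$

2) For the LASSO, some $\tau\in(0,1]$ and some $y$ with $\|y\|\le C$ have
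$$\|\hat z_m-\hat z\|\ge c\,\tau^{-1/2}m^{-1/(2\nu_r)}.$$
If $r=2$, one can take $\tau=1$.

For $r=1$, statement 1) also holds with $\Omega$ a cube.

*Proof:* If $r=1$, let $J=\lceil q/d\rceil$, $d_1=\dots=d_{J-1}=d$ and $d_J=q-(J-1)d$. If $r=2$, let $J=1$ and $d_1=\min\{d,q\}$. In both cases $\nu_r=\sum_{j=1}^Jd_j2^{-j}$.

Let $K\ge2$ be the least integer for which $\epsilon=K^{-2^J}$ satisfies $\epsilon^{-\nu_r}>m$. Then $\epsilon\ge cm^{-1/\nu_r}$. Put $K_j=K^{2^{J-j}}$. The scales (11) satisfy

$$t_{j-1}/K_j=t_j,\qquad t_{j-1}/K_j^2=\epsilon. \tag{14}$$

*The atoms.* Let $\Xi$ consist of all $\xi=(\xi_1,\dots,\xi_J)$ with $\xi_j\in\{0,1/K_j,\dots,1-1/K_j\}^{d_j}$. Then $|\Xi|=\epsilon^{-\nu_r}>m$. Padding with zeros, we regard $\xi$ as a vector in $\mathbb R^q=\mathbb F^{n-1}$. Let $T$ be the real-linear map that multiplies block $j$ by $t_{j-1}$. For a small constant $\gamma>0$ depending only on $n$, define

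$$b_\xi=\big(2\gamma T\xi,\ 1-\gamma\langle T\xi,\xi\rangle_{\mathbb R}\big),\qquad w_\xi=(\xi,\ 1+\mathrm i\beta_\xi),$$

where

$$\beta_\xi=\frac{-2\gamma\operatorname{Im}\langle\xi,T\xi\rangle}{1-\gamma\langle T\xi,\xi\rangle_{\mathbb R}}.$$

In the real case $\beta_\xi=0$. For small $\gamma$ we have $|\beta_\xi|\le1$ and, with $C$ independent of $\gamma$,

$$\|b_\xi-b_{\xi'}\|\le C\gamma\|T(\xi-\xi')\|,\qquad\|w_\xi-w_{\xi'}\|\le C\|\xi-\xi'\|. \tag{15}$$

By the choice of $\beta_\xi$, the number $H_\xi:=\langle w_\xi,b_\xi\rangle$ equals $1+\gamma\langle T\xi,\xi\rangle_{\mathbb R}\in[1,2]$.

For $\xi'\ne\xi$, put $G=\langle T(\xi-\xi'),\xi-\xi'\rangle_{\mathbb R}$. By (14), $G\ge\epsilon$. Direct expansion gives

$$\langle w_\xi,b_{\xi'}\rangle_{\mathbb R}=H_\xi-\gamma G\ge\tfrac12.$$

By (15) and $\|T(\xi-\xi')\|^2\le G$, the imaginary part of $\langle w_\xi,b_{\xi'}\rangle$ has modulus at most $C\gamma\sqrt G$. For small $\gamma$ it follows that

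$$|\langle w_\xi,b_{\xi'}\rangle|\le H_\xi-\gamma G+C^2\gamma^2G\le H_\xi-\gamma G/2.$$

Add the atoms $e_1/2,\dots,e_n/2$, where $e_l$ are the coordinate vectors. They ensure $\sigma\ge1/(2\sqrt n)$, and their inner products with $w_\xi$ have modulus at most $1/\sqrt2$. With $z_\xi=w_\xi/H_\xi$ and $\kappa=\gamma\epsilon/4$, we conclude that

$$\langle z_\xi,b_\xi\rangle=1,\qquad|\langle z_\xi,b\rangle|\le1-\kappa\quad\text{for every other atom }b. \tag{16}$$

*The parameterization.* Pad each block to length $d$, and place $b_\xi$ at

$$\omega_\xi=\sum_{j=1}^J4^{-j}t_{j-1}\xi_j\in[0,1]^d.$$

Place the $n$ additional atoms at fixed points at distance at least one from each other and from the unit cube. Let $\Omega$ be the set of all these points.

For $r=2$, $b_\xi$ is a fixed quadratic polynomial in $\omega_\xi$. A cutoff and $n$ bump functions give the required extension to $\mathbb R^d$.

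For $r=1$, let $j$ be the first block in which $\xi$ and $\xi'$ differ, and put $\Delta=t_{j-1}\|\xi_j-\xi_j'\|_\infty$. By (14), $\Delta\ge t_j$. Every later block of $T(\xi-\xi')$ therefore has sup norm at most $\Delta$, and

$$\|\omega_\xi-\omega_{\xi'}\|_\infty\ge\tfrac23\,4^{-j}\Delta\ge c\|T(\xi-\xi')\|.$$

By (15), the dictionary is $C$-Lipschitz on $\Omega$. Extend it to be constant on small balls around the points of $\Omega$, which at most doubles the Lipschitz constant. Then extend it to $\mathbb R^d$ by Kirszbraun's theorem, project its values onto the convex hull of the atoms, and mollify at a scale smaller than the balls. The resulting map is smooth, is $C$-Lipschitz, is unchanged on $\Omega$, and takes values in that convex hull.

*Statement 1).* The grid misses some $\omega_\xi$. By (16), $(1+\kappa)z_\xi$ is feasible on the grid.

For Basis Pursuit take $y=b_\xi$. Then $v(\Omega)=1$ and $v(\Omega_m)\ge1+\kappa$.

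For the LASSO take $y=y_\xi:=b_\xi+\tau z_\xi$. Expression (6) vanishes at $(\delta_{\omega_\xi},z_\xi)$, so this pair is optimal on $\Omega$. Therefore

$$v(\Omega_m)-v(\Omega)\ge f\big((1+\kappa)z_\xi\big)-f(z_\xi)=\tau\kappa-\tfrac12\tau^2\kappa^2\|z_\xi\|^2\ge\tau\kappa/2. \tag{17}$$

For $r=1$, now enlarge $\Omega$ to a cube. This does not change $h$. Write each grid atom as a convex combination of the original atoms. Each combination gives weight greater than $1/2$ to at most one $b_\xi$, so some $b_\xi$ has weight at most $1/2$ in all of them. Then $|\langle z_\xi,b\rangle|\le1-\kappa/2$ on the grid, and the same argument applies with $\kappa/2$.

*Statement 2).* Return to the finite set $\Omega$. If the grid contains no $\omega_\xi$, take $\tau=1$ and $y=2e_n$. Since $b_0=z_0=e_n$, we get $\hat z=e_n$, whereas $\hat z_m=2e_n$.

Otherwise there are $\xi,\xi'$ with $\omega_\xi\notin\Omega_m$ and $\omega_{\xi'}\in\Omega_m$ that differ by $1/K_j$ in a single coordinate of some block $j$. Take $\tau=t_{j-1}$, and regard $F(y)=v(\Omega_m)-v(\Omega)$ as a function of the data.

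Each LASSO value equals $\frac12\|y\|^2$ minus half the squared distance from $y$ to $\tau$ times the dual feasible set. Hence $F$ is differentiable, with gradient $\tau(\hat z_m-\hat z)$.

We have $F(y_{\xi'})=0$, because the optimal measure $\delta_{\omega_{\xi'}}$ lies on the grid. By (17), $F(y_\xi)\ge\tau\kappa/2$. The map $\xi\mapsto z_\xi$ is $C$-Lipschitz, so (14) and (15) give

$$\|y_\xi-y_{\xi'}\|\le C\tau/K_j=C\sqrt{\tau\epsilon}.$$

The mean value theorem yields a point $y$ between $y_\xi$ and $y_{\xi'}$ at which $\|\hat z_m-\hat z\|\ge c\sqrt{\epsilon/\tau}$. ∎

## IV. Examples

The table lists the power $\beta$ in the value error $O(m^{-\beta})$ for real atoms on an arbitrary compact parameter set. The earlier general bound is $\beta=\max\{1/d,2/(n-1)\}$.

| $(n,d)$ | Earlier general bound | Theorem 1, $C^1$ atoms | Theorem 1, $C^2$ atoms |
|---|---|---|---|
| $(3,1)$ | $1$ | $4/3$ | $2$ |
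| $(4,1)$ | $1$ | $8/7$ | $2$ |
| $(5,2)$ | $1/2$ | $2/3$ | $1$ |
| $(7,3)$ | $1/3$ | $4/9$ | $2/3$ |

For $C^1$ atoms the gain shrinks as $n/d$ grows, since $d-\nu_1\le2d\,2^{-q/d}$. For $C^2$ atoms on a regular domain with $q\ge d$, we recover the known order $m^{-2/d}$. Theorem 2 shows that nothing better can be guaranteed for either smoothness class.

For $C^1$ atoms, the grid has to depend on the dictionary. Take a smooth dictionary on the unit cube that satisfies A2, has $\|b\|\le1$, and equals $e_n$ on a subcube. Any $m$ prescribed points miss a ball of radius $cm^{-1/d}$ in that subcube. Multiply $b$ by $1+\varphi$, where $\varphi$ is a smooth $1$-Lipschitz bump of height $c'm^{-1/d}$ supported in the ball. For $y=e_n$, Basis Pursuit has grid value at least $1$ and true value at most $1/(1+c'm^{-1/d})$. Thus uniform grids cannot attain the exponent $\nu_1$.

For $C^2$ atoms, a grid depending only on $\Omega$ already achieves $O(m^{-2/d})$. Translate so that $0\in\Omega$, and run the greedy rule on the real dictionary $(1,\omega,\|\omega\|^2)$. Step 1 applies to it, since that step does not use A2. For a unit vector $w$, let $\eta=\langle w,b(\cdot)\rangle_{\mathbb R}$ attain its maximum over $\Omega$ at $\omega^*$. Then

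$$\eta(\omega)\ge\eta(\omega^*)+\langle\nabla\eta(\omega^*),\omega-\omega^*\rangle-\tfrac M2\|\omega-\omega^*\|^2.$$

The quadratic on the right has bounded coefficients and becomes positive on $\Omega$ after adding a bounded constant. Its maximum on the grid is therefore at least $\eta(\omega^*)-Cm^{-2/d}$. This lifting is the linearization device of Agarwal, Har-Peled and Varadarajan [15], whose $\epsilon$-kernels give another route to the exponent $d/2$.

## V. Conclusions

We found the optimal worst-case rate of data-independent discretization under each of the two smoothness assumptions in [1]. One greedy construction attains both rates, for real and complex atoms and on every compact parameter set. The value estimate is sharp for Basis Pursuit and the LASSO, and the solution estimate is sharp as a bound uniform in $\tau$. For $C^1$ atoms and one fixed $\tau$, the best exponent for the solution error remains open.
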